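\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Gr}{\mathcal{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cB}{\overline{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\title{A Necessary and Sufficient Condition for Time-Uniform Local Well-Posedness of Moving Horizon Estimation under Weakly Regularly Persistent Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
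\maketitle

\begin{abstract}
This paper determines when the least-squares problem of Moving Horizon Estimation (MHE), with a fixed horizon and no arrival cost, has a locally unique and stable solution for all small noise, uniformly in time. We consider $C^1$ systems with bounded Jacobians near the reference, driven by a weakly regularly persistent input. For noise in $L^p$, $1\le p\le\infty$, the property holds if and only if a quadratic tangency condition holds in the dual norm. This condition is strictly weaker than the assumptions of the stability theorem of Flayac and Shames. It allows the Observability Gramian to vanish, but forces its rank to be constant along the nominal trajectory. If the Jacobians are also Lipschitz, the linear error bound of Flayac and Shames holds exactly when the Gramian is uniformly positive definite and the linearised dynamics is uniformly exponentially stable. Examples show that the criterion depends on $p$, and that it applies to degenerate sensors and to bearing-only localisation with bounded drift.
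\end{abstract}

\section{Introduction}

Moving Horizon Estimation (MHE) recovers the state of a system by fitting a model trajectory to the outputs recorded on a sliding window. Its stability is usually derived from an observability property \cite{ABB,RRM,WVD} or a detectability property \cite{KM,SM1} that is uniform in the input. Excitation conditions for unknown parameters are treated in \cite{SM2}. These works are mainly concerned with bounds on the estimation error. Since the cost is not convex, one also needs to know whether it has exactly one local minimiser near the true state, in a neighbourhood and for a noise level that do not shrink with time.

Flayac and Shames \cite{FS} studied this question for systems whose observability depends on the input. They introduced \emph{weakly regularly persistent} input trajectories, which they later constructed for SLAM systems \cite{FS2}. Their main theorem, recalled below as Theorem \ref{th:FS}, gives a unique local solution and a linear error bound, both uniform in time, under small bounded perturbations. Besides persistence and boundedness, it assumes $C^3$ data, a quadratic lower bound on the output error called \emph{finite sensitivity}, and a time-uniform bound on the sensitivity of the state to process noise. Its proof inverts the Observability Gramian, so it gives no information when that matrix is singular. Singular Gramians have been considered recently for a single finite set of measurements. Wang and Hao \cite{WH} obtain H\"older bounds for all least-squares minimisers, which are allowed to be multiple, and Baranowski \cite{Bar} obtains minimax reconstruction rates.

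The first and main contribution of this paper is to replace the sufficient conditions of \cite{FS} by one that is necessary and sufficient. Suppose that the Jacobians are continuous and bounded near the reference and that the input is weakly regularly persistent. Theorem \ref{th:main} states that MHE is uniformly well posed for noise in $L^p$ if and only if output differences lie quadratically close, in the dual norm $L^q$, to the outputs of the linearised system. Neither second derivatives nor finite sensitivity are needed. For $p<\infty$, persistence is itself necessary.

The second contribution is to identify what well-posedness requires of the Gramian under the same assumptions. The Gramian may be singular, but its rank cannot change along the nominal trajectory (Theorem \ref{th:rank}). For $p=2$, it becomes uniformly positive definite after a continuous change of coordinates (Proposition \ref{prop:coord}).

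The third contribution concerns process noise. For Lipschitz Jacobians and a weakly regularly persistent input, the conclusion of \cite{FS} is equivalent to a uniformly positive definite Gramian together with a uniformly exponentially stable linearisation (Theorem \ref{th:linear}). We also bound the distance to the actual state without any stability assumption, on every window that starts close enough to a prescribed reference set.

Our condition is modelled on Federer's criterion for sets of positive reach \cite[Theorem 4.18]{Fed}. That criterion relates uniqueness of nearest points to a quadratic bound on the distance to tangent cones, and its Hilbert space theory is developed in \cite{CSW,PRT}. Chavent \cite{Cha} gives sufficient curvature conditions for nonlinear least squares. For $p=2$ and a single window, Theorem \ref{th:main} is therefore close to known geometry. Two further difficulties arise here. First, the cost and the noise are measured in different norms, and the bounded noise of \cite{FS} does not reduce to the Hilbert case: Proposition \ref{prop:exp} gives $C^3$ systems that are well posed in $L^\infty$ but not in $L^2$. Second, our condition is tested only at states where the Gramian is nonsingular, although minimisers may lie where it is singular. We pass from the former states to the latter by a degree argument whose constants are uniform in time.

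Section \ref{sec:setup} fixes the setting and recalls the result of \cite{FS}. Section \ref{sec:main} introduces the tangency condition and states the results. Section \ref{sec:ex} treats examples. The longer proofs are in the appendices.

\section{Observability and optimisation-based estimation}\label{sec:setup}

\subsection{Setup and weak regular persistence}

The system under study is
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad y=h(x,u),
\end{equation}
with $x\in\R^n$ and $y\in\R^{n_y}$. The maps $f$, $h$, $\dd_xf$ and $\dd_xh$ are continuous. We fix a horizon $T>0$ and a piecewise continuous, locally bounded input trajectory $u$. All solutions, including the perturbed ones below, are assumed to exist for all positive times. The flow is denoted by $\phi_f(s;s_0,\xi,u)$, and $x(s)=\phi_f(s;0,x_0,u)$ is the \emph{nominal trajectory}.

The Euclidean norm is $|\cdot|$, and $B(c,R)$ and $\cB(c,R)$ are the open and closed balls. On the window $I_t=[t-T,t]$, we write $\|\cdot\|_p$ for the $L^p$ norm, $\dist_p$ for the associated distance, and $\langle a,b\rangle=\int_{I_t}a^\top b\,\dd s$. The exponents $p,q\in[1,\infty]$ always satisfy $1/p+1/q=1$. A $\mathcal K$-function is a continuous, strictly increasing function on $\R^+$ that vanishes at $0$.

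For $t\ge T$, the \emph{output map} $F_t:\R^n\to L^\infty(I_t,\R^{n_y})$ is given by
\[
F_t(\xi)(s)=h(\phi_f(s;t-T,\xi,u),u(s)).
\]
It is continuously differentiable, because the flow is $C^1$ in $\xi$ and $\dd_xh$ is uniformly continuous on compact sets. The function $\dd F_t(\xi)e$ is the output of the linearised system started from $e$. The \emph{cumulative output error} $l_t$, the \emph{Observability Gramian} $\Gr_t$ and the space of linearised outputs $E_t$ are defined by
\[
l_t(\xi,\zeta)=\|F_t(\zeta)-F_t(\xi)\|_2^2,\qquad
e^\top\Gr_t(\xi)e'=\langle\dd F_t(\xi)e,\dd F_t(\xi)e'\rangle,\qquad
E_t(\xi)=\range\dd F_t(\xi).
\]
A state $\xi$ is \emph{regular} at time $t$ if $\Gr_t(\xi)\succ0$, that is, if $\dim E_t(\xi)=n$.

A \emph{reference set} is any nonempty set $\X\subset[T,\infty)\times\R^n$. An element $(t,c)$ specifies a window $I_t$ and a state $c$ near which the initial state of that window is sought. The setting of \cite{FS} is $\X_0=\{(t,x(t-T)):t\ge T\}$. Other choices, such as a region of operation, allow the actual state to drift away from the nominal one.

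\begin{hypothesis}\label{H1}
There exist $\rho,M>0$ such that, for any $(t,c)\in\X$ and $s\in I_t$, the Jacobians $\dd_xf(\cdot,u(s))$ and $\dd_xh(\cdot,u(s))$ have norm at most $M$ on $\cB(\phi_f(s;t-T,c,u),\rho)$.
\end{hypothesis}

\begin{hypothesis}\label{H2}
Hypothesis \ref{H1} holds, and both Jacobians are $M$-Lipschitz on the same balls.
\end{hypothesis}

If $x$ and $u$ are bounded, then Hypothesis \ref{H1} holds on $\X_0$. So does Hypothesis \ref{H2} if, in addition, $f$ and $h$ are $C^2$. We set
\[
R_0=\tfrac12\rho e^{-MT},\qquad L=\max(1,T)Me^{MT}.
\]
Each of the definitions below remains satisfied when its radius is reduced, together with its noise level if it has one. We therefore take all radii to be at most $R_0$.

\begin{definition}[Weak regular persistence, after \cite{FS}]\label{def:wrp}
The input $u$ is \emph{weakly regularly persistent} on $\X$ if there exist $R_1>0$ and a $\mathcal K$-function $\kappa$ such that
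\[
l_t(\xi,\zeta)\ge\kappa(|\xi-\zeta|)\qquad\text{for any }(t,c)\in\X\text{ and }\xi,\zeta\in\cB(c,R_1).
\]
It has \emph{finite sensitivity} if, for some $R_1$, one can take $\kappa(r)=\mu r^2$ with $\mu>0$.
\end{definition}

\subsection{Perturbed Moving Horizon Estimation}

Let $w$ and $v$ be locally integrable process and measurement noises. The actual state and the measured output satisfy
\begin{equation}\label{eq:pert}
\dot{\tilde x}=f(\tilde x,u)+w,\qquad\tilde x(0)=x_0,\qquad y=h(\tilde x,u)+v.
\end{equation}
For any data $y\in L^1(I_t,\R^{n_y})$, the MHE problem is
\begin{equation}\label{pb}\tag{$\mathrm{MHE}_{t,y}$}
\inf_{\xi\in\R^n}J_{t,y}(\xi),\qquad J_{t,y}(\xi)=\|F_t(\xi)\|_2^2-2\langle y,F_t(\xi)\rangle.
\end{equation}
When $y\in L^2$, this cost differs from $\|y-F_t(\xi)\|_2^2$ by a constant. With the data \eqref{eq:pert}, it is thus the perturbed problem of \cite{FS}. A \emph{local solution} is a local minimiser of $J_{t,y}$ in $\R^n$. Process noise on a window will be measured by
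\[
[w]_t=\max_{s\in I_t}\Big|\int_{t-T}^sw(\sigma)\,\dd\sigma\Big|.
\]

\begin{lemma}\label{lem:gron}
Under Hypothesis \ref{H1}, the following hold for any $(t,c)\in\X$, any $\xi,\zeta\in\cB(c,R_0)$ and any $p\in[1,\infty]$.
\begin{enumerate}[label=(\roman*)]
\item $\|F_t(\zeta)-F_t(\xi)\|_p\le L|\zeta-\xi|$.
\item If $|\tilde x(t-T)-c|+[w]_t\le R_0$, then $\|h(\tilde x,u)-F_t(\tilde x(t-T))\|_p\le L[w]_t$.
\item Under Hypothesis \ref{H2}, $\|(\dd F_t(\zeta)-\dd F_t(\xi))e\|_p\le L'|\zeta-\xi||e|$ for any $e\in\R^n$, where $L'$ depends only on $M$ and $T$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:gron}.
\end{proof}

For bounded $\eta=(v,w)$, let $\|\eta\|$ be the larger of the $L^\infty(\R^+)$ norms of $v$ and $w$. The main theorem of \cite{FS} establishes the following property.

\begin{definition}[Property (S)]
There exist $R,\nu,\Gamma>0$ such that, for any $t\ge T$ and $\|\eta\|<\nu$, Problem \eqref{pb} with the data \eqref{eq:pert} has a unique local solution $\xi_t^*$ in $\cB(x(t-T),R)$, and $|\xi_t^*-x(t-T)|\le\Gamma\|\eta\|$.
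\end{definition}

\begin{theorem}[Flayac and Shames {\cite[Section 4.4]{FS}}]\label{th:FS}
Property (S) holds under the following assumptions:
\begin{enumerate}[label=(\roman*)]
\item $f$ and $h$ are $C^3$, and $u$ takes values in a compact set;
\item the trajectories started at time $t-T$ within a fixed distance of $x(t-T)$ are bounded on $I_t$, uniformly in $t$;
\item $u$ is weakly regularly persistent on $\X_0$ with finite sensitivity;
\item the differential of $w\mapsto\tilde x(t)$ is bounded, uniformly in $t\ge0$, on a ball of $L^\infty(\R^+)$ centred at $0$.
\end{enumerate}
\end{theorem}

This theorem is recalled for comparison and is not used in our proofs.

\section{The tangency condition and Moving Horizon Estimation}\label{sec:main}

In this section, we characterise the MHE problems that are well posed uniformly in time. We then derive the consequences for the Gramian and for stability under additive perturbation.

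\subsection{Definitions and first properties}

\begin{definition}[Uniform well-posedness]\label{def:wp}
MHE is \emph{uniformly well posed in $L^p$} on $\X$ if there exist $R,\nu>0$ and a $\mathcal K$-function $\gamma$ with the following property. For any $(t,c)\in\X$ and any $y$ with $\|y-F_t(c)\|_p<\nu$, Problem \eqref{pb} has exactly one local solution $\xi^*(y)$ in $\cB(c,R)$, and any two such data satisfy
\[
|\xi^*(y')-\xi^*(y)|\le\gamma(\|y'-y\|_p).
\]
\end{definition}

By H\"older's inequality, this property becomes weaker as $p$ increases. The case $p=\infty$ corresponds to the noise considered in \cite{FS}.

\begin{definition}[Tangency condition]\label{def:T}
Condition $(\mathrm T_q)$ holds on $\X$ if there exist $R,K>0$ such that, for any $(t,c)\in\X$ and any $\xi,\zeta\in\cB(c,R)$ with $\xi$ regular at time $t$,
\begin{equation}\label{eq:T}
\dist_q\big(F_t(\zeta)-F_t(\xi),\,E_t(\xi)\big)\le K\,l_t(\xi,\zeta).
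\end{equation}
\end{definition}

The left-hand side is the value of a convex problem in $n$ variables, and only noise-free trajectories are involved. For $q=2$, inequality \eqref{eq:T} reads
\[
l_t-\tfrac14(\nabla_\xi l_t)^\top\Gr_t(\xi)^{-1}\nabla_\xi l_t\le K^2l_t^2,
\]
where $l_t$ and its gradient are evaluated at $(\xi,\zeta)$. Nothing is required when $\xi$ is singular. The next lemma shows that persistence provides enough regular states.

\begin{lemma}\label{lem:dense}
If $F_t$ is injective on an open ball, then the regular states are dense in that ball.
\end{lemma}
\begin{proof}
Let $O$ be a nonempty open subset of the ball, and let $\xi$ maximise the rank of $\Gr_t$ on $O$. The rank is lower semicontinuous, hence constant near $\xi$. The orthogonal projector $N(\zeta)$ onto $\ker\Gr_t(\zeta)=\ker\dd F_t(\zeta)$ is therefore continuous near $\xi$. Suppose that $\ker\Gr_t(\xi)$ contains some $e\ne0$. Peano's theorem gives a solution of $\dot\zeta=N(\zeta)e$, $\zeta(0)=\xi$. This curve is not constant, but $F_t$ is constant along it, which contradicts injectivity.
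\end{proof}

The assumptions of Theorem \ref{th:FS} imply all the tangency conditions, as the next proposition shows. Its first assertion is proved in \cite{FS} for $C^3$ data.

\begin{proposition}\label{prop:gram}
Under Hypothesis \ref{H2}, $u$ is weakly regularly persistent on $\X$ with finite sensitivity if and only if there exists $\mu>0$ such that
\begin{equation}\label{eq:gram}
\Gr_t(c)\succeq\mu I\qquad\text{for any }(t,c)\in\X.
\end{equation}
In this case $(\mathrm T_q)$ holds for every $q$. Moreover, for any $\mu'\in(0,\mu)$, one can take $\kappa(r)=\mu'r^2$ by reducing $R_1$.
\end{proposition}
\begin{proof}
Finite sensitivity gives \eqref{eq:gram}, because $\tau^{-2}l_t(c,c+\tau e)\to e^\top\Gr_t(c)e$ as $\tau\to0$. Conversely, let $\xi,\zeta\in\cB(c,R)$ and $d=F_t(\zeta)-F_t(\xi)$. Lemma \ref{lem:gron}(iii) gives
\[
\|d-\dd F_t(c)(\zeta-\xi)\|_2\le L'R|\zeta-\xi|,\qquad
\|d-\dd F_t(\xi)(\zeta-\xi)\|_q\le L'|\zeta-\xi|^2.
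\]
If $L'R\le\sqrt\mu-\sqrt{\mu'}$, the first inequality yields $\|d\|_2^2\ge\mu'|\zeta-\xi|^2$. The second then yields \eqref{eq:T} with $K=L'/\mu'$.
\end{proof}

\subsection{Characterisation of uniformly well-posed MHE problems}

The following theorem is the main result of the paper.

\begin{theorem}\label{th:main}
Let $p\in[1,\infty]$. Assume that Hypothesis \ref{H1} holds and that $u$ is weakly regularly persistent on $\X$, with radius $R_1$ and function $\kappa$. The following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Condition $(\mathrm T_q)$ holds on $\X$.
\item MHE is uniformly well posed in $L^p$ on $\X$.
\item There exist $R\in(0,R_1]$ and $\nu>0$ such that, for any $(t,c)\in\X$ and $\|y-F_t(c)\|_p<\nu$, the minimum of $J_{t,y}$ over $\cB(c,R)$ is attained at a single point.
\end{enumerate}
If they hold, then for any $\theta\in(0,1)$ the constants $R$ and $\nu$ of Definition \ref{def:wp} can be chosen so that $\xi=\xi^*(y)$ and $\xi'=\xi^*(y')$ always satisfy
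\begin{equation}\label{eq:mono}
(1-\theta)\,l_t(\xi,\xi')\le\langle y'-y,F_t(\xi')-F_t(\xi)\rangle.
\end{equation}
In particular, with $\delta=|\xi'-\xi|$,
\begin{equation}\label{eq:bounds}
(1-\theta)^2\kappa(\delta)\le\|y'-y\|_2^2,\qquad(1-\theta)\kappa(\delta)\le L\delta\,\|y'-y\|_1.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{remark}
The factor $1-\theta$ in \eqref{eq:mono} cannot be replaced by a number larger than $1$, since noise-free data give equality with $\theta=0$. The implication (c)$\Rightarrow$(b) says that if the best fit is unique for all small noise, then there is no other local solution in a smaller ball of fixed radius. When $(\mathrm T_q)$ fails, there are noises of arbitrarily small $L^p$ norm for which, on some window, two distinct states near the reference both give the best fit.
\end{remark}

For finite $p$, the persistence assumption in Theorem \ref{th:main} is also necessary.

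\begin{corollary}\label{cor:full}
Under Hypothesis \ref{H1} and for $1\le p<\infty$, MHE is uniformly well posed in $L^p$ on $\X$ if and only if $u$ is weakly regularly persistent on $\X$ and $(\mathrm T_q)$ holds.
\end{corollary}
\begin{proof}
It remains to derive persistence from well-posedness. Take $r\le R$ with $Lr<\nu$. Any $\xi\in\cB(c,r)$ minimises the cost for the data $F_t(\xi)$, so $\xi^*(F_t(\xi))=\xi$. Hence $|\zeta-\xi|\le\gamma(\|d\|_p)$ on this ball, where $d=F_t(\zeta)-F_t(\xi)$. Moreover, $\|d\|_p\le T^{1/p-1/2}\|d\|_2$ if $p\le2$, and $\|d\|_p\le(2Lr)^{1-2/p}\|d\|_2^{2/p}$ if $2<p<\infty$. Thus $|\zeta-\xi|\le\tilde\gamma(l_t(\xi,\zeta))$ for an unbounded $\mathcal K$-function $\tilde\gamma$ independent of $(t,c)$. Take $\kappa=\tilde\gamma^{-1}$.
\end{proof}

\begin{remark}
Persistence is not necessary for $p=\infty$. Take $\dot x=0$, $y=ux$ and $T=2$, and let $u$ be the indicator function of $\bigcup_{k\ge1}[k,k+2^{-k}]$. The estimate is the mean of $y$ over $\{u=1\}\cap I_t$, which is $1$-Lipschitz in $L^\infty$. Yet $l_t(\xi,\zeta)\to0$ as $t\to\infty$.
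\end{remark}

\subsection{The Observability Gramian of a well-posed problem}

Well-posedness does not require a nonsingular Gramian (see Proposition \ref{prop:power}). However, because successive windows overlap, it restricts how the Gramian can vary. Let $\Phi(s,\sigma)$ be the transition matrix of $A(s)=\dd_xf(x(s),u(s))$, and set $H(s)=\dd_xh(x(s),u(s))$.

\begin{theorem}\label{th:rank}
On $\X_0$, assume that Hypothesis \ref{H1} holds, that $u$ is weakly regularly persistent, and that MHE is uniformly well posed in $L^\infty$. Then there exists $\tau_0>0$ such that, for any $e\in\R^n$ and any $t,t'\ge T$ with $|t-t'|\le\tau_0$,
\begin{equation}\label{eq:harnack}
\int_{I_t}|H(s)\Phi(s,0)e|\,\dd s\le2\int_{I_{t'}}|H(s)\Phi(s,0)e|\,\dd s.
\end{equation}
Consequently, the rank of $\Gr_t(x(t-T))$ does not depend on $t$. If, in addition, $(x,u)$ is periodic and this matrix is nonsingular for one value of $t$, then \eqref{eq:gram} holds on $\X_0$.
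\end{theorem}
\begin{proof}
See Appendix \ref{app:rank}.
\end{proof}

Thus, under these boundedness and persistence assumptions, a drop of rank on a single window excludes uniform well-posedness in every $L^p$.

For $p=2$, any degeneracy that is compatible with well-posedness can be removed by a change of coordinates. The next result is a time-uniform counterpart of the fact that topological manifolds of positive reach are $C^{1,1}$ submanifolds \cite[Proposition 1.4]{Lyt1}.

\begin{proposition}\label{prop:coord}
Under the assumptions of Theorem \ref{th:main}, MHE is uniformly well posed in $L^2$ on $\X$ if and only if there exist $r,C>0$ with the following property. For any $(t,c)\in\X$, there is a homeomorphism $\Psi$ from $B(c,r)$ onto an open set $O\subset\R^n$ such that $G=F_t\circ\Psi^{-1}:O\to L^2$ is differentiable and, for any $\chi,\chi'\in O$,
\begin{equation}\label{eq:coord}
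\|G(\chi')-G(\chi)\|_2\ge|\chi'-\chi|,\qquad
\|G(\chi')-G(\chi)-\dd G(\chi)(\chi'-\chi)\|_2\le C|\chi'-\chi|^2.
\end{equation}
In the coordinates $\chi$, the Gramian is then bounded below by $I$. One can take $\Psi(\xi)=(\langle b_i,F_t(\xi)\rangle)_{1\le i\le n}$ for suitable orthonormal functions $b_i\in L^2$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:coord}.
\end{proof}

\subsection{Stability under measurement and process noise}

We now return to the data \eqref{eq:pert}, and first compare the estimate with the actual state.

\begin{corollary}\label{cor:pert}
Under the assumptions of Theorem \ref{th:main}, suppose that $(\mathrm T_q)$ holds, and let $\theta\in(0,1)$. There exist $R,\nu>0$ such that, whenever $(t,c)\in\X$ and
\begin{equation}\label{eq:small}
\|v\|_p+L[w]_t+L|\tilde x(t-T)-c|<\nu,
\end{equation}
Problem \eqref{pb} with the data \eqref{eq:pert} has a unique local solution $\xi_t^*$ in $\cB(c,R)$. The error $\delta=|\xi_t^*-\tilde x(t-T)|$ satisfies
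\begin{equation}\label{eq:err}
(1-\theta)^2\kappa(\delta)\le(\|v\|_2+L[w]_t)^2,\qquad(1-\theta)\kappa(\delta)\le L\delta\,(\|v\|_1+L[w]_t).
\end{equation}
\end{corollary}
\begin{proof}
Take $R$ and $\nu$ from the last part of Theorem \ref{th:main}, and reduce $\nu$ so that $\nu\le LR$. Then \eqref{eq:small} gives $|\tilde x(t-T)-c|+[w]_t<R\le R_0$. Set $y'=F_t(\tilde x(t-T))$. By Lemma \ref{lem:gron}, $\|y-y'\|_j\le\|v\|_j+L[w]_t$ for every $j\in[1,\infty]$, and both $y$ and $y'$ are at $L^p$ distance less than $\nu$ from $F_t(c)$. Since $\xi^*(y')=\tilde x(t-T)$, the claim follows from \eqref{eq:bounds}.
\end{proof}

\begin{corollary}\label{cor:lin}
Assume Hypothesis \ref{H2} and \eqref{eq:gram}, and let $\varepsilon>0$. There exist $R,\nu>0$ such that, whenever $(t,c)\in\X$ and \eqref{eq:small} holds with $p=1$, there is a unique local solution $\xi_t^*$ in $\cB(c,R)$, and
\[
|\xi_t^*-\tilde x(t-T)|\le(1+\varepsilon)\min\Big\{\frac{\|v\|_2+L[w]_t}{\sqrt\mu},\ \frac{L(\|v\|_1+L[w]_t)}{\mu}\Big\}.
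\]
\end{corollary}
\begin{proof}
Apply Proposition \ref{prop:gram} and Corollary \ref{cor:pert}, with $\mu'$ and $\theta$ such that $(1+\varepsilon)(1-\theta)\mu'\ge\mu$.
\end{proof}

\begin{remark}
Corollary \ref{cor:lin} contains Theorem \ref{th:FS}. Indeed, assumptions (i)--(iii) of that theorem give Hypothesis \ref{H2} and \eqref{eq:gram} on $\X_0$, and (iv) gives $\sup_s|\tilde x(s)-x(s)|=O(\|\eta\|)$. The corollary also admits noises of large amplitude, because only $\|v\|_1$ and $[w]_t$ need to be small. Its error bound involves only the current window. Earlier process noise enters solely through the requirement that $\tilde x(t-T)$ be close to $c$.
\end{remark}

Finally, we identify when the conclusion of Theorem \ref{th:FS} itself holds.

\begin{theorem}\label{th:linear}
On $\X_0$, assume that Hypothesis \ref{H2} holds and that $u$ is weakly regularly persistent. Then Property (S) holds if and only if \eqref{eq:gram} holds on $\X_0$ for some $\mu>0$ and there exist $C,\lambda>0$ such that
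\begin{equation}\label{eq:ues}
\|\Phi(s,\sigma)\|\le Ce^{-\lambda(s-\sigma)}\qquad\text{for any }s\ge\sigma\ge0.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix \ref{app:linear}.
\end{proof}

In this setting, Property (S) is therefore confined to nominal trajectories that are exponentially stable in open loop. Corollaries \ref{cor:pert} and \ref{cor:lin} do not have this restriction.

\section{Examples: degenerate sensors and bearing-only localisation}\label{sec:ex}

In the first two propositions, $n=1$, $x_0=0$ and $\X=\X_0$. We begin with a power-law sensor:
\begin{equation}\label{eq:power}
\dot x=-x+ux^k,\qquad y=x^m.
\end{equation}
Here $k\ge2$ is an integer and $m\ge3$ is an odd integer. The term $x^k$ is cut off smoothly outside $[-1,1]$, so that solutions exist for all times.

\begin{proposition}\label{prop:power}
Let $T>0$, and let $u$ be bounded and not almost everywhere zero. For System \eqref{eq:power}, $u$ is weakly regularly persistent with $\kappa(r)$ proportional to $r^{2m}$, and $\Gr_t(0)=0$ for every $t$. If $k>m$, MHE is uniformly well posed in every $L^p$. If $k\le m$, it is not uniformly well posed in any $L^p$.
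\end{proposition}
\begin{proof}
See Appendix \ref{app:ex}.
\end{proof}

For $k>m$, Corollary \ref{cor:pert} gives a unique local solution with error $O((\|v\|_2+[w]_t)^{1/m})$, although Theorem \ref{th:FS} does not apply. The case $k\le m$ shows that persistence alone does not give uniqueness, even for smooth and exponentially stable systems. The two cases have the same linearisation along the nominal trajectory and the same order of $\kappa$, so these data cannot decide well-posedness.

\begin{proposition}\label{prop:exp}
Let $1<\beta<2$.
\begin{enumerate}[label=(\roman*)]
\item Consider the $C^3$ system $\dot x=0$, $y=(x^3,(x^6+u^6)^{\beta/2})$, with $u(s)=|\sin s|^{1/3}$ and $T=\pi$. MHE is uniformly well posed in $L^p$ if and only if $p>1/(\beta-1)$.
\item The system $\dot x=-x$, $y=(x,|x|^\beta)$ satisfies Hypothesis \ref{H1}, \eqref{eq:gram} and \eqref{eq:ues}, and every input is weakly regularly persistent. However, MHE is not uniformly well posed in any $L^p$.
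\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:ex}.
\end{proof}

By (i), different values of $p$ give different notions of well-posedness. By (ii), the Lipschitz continuity of the Jacobians in Corollary \ref{cor:lin} and Theorem \ref{th:linear} cannot be weakened to H\"older continuity with any exponent below $1$.

The last example is the bearing-only system of \cite{FS}, with a beacon at $\ell\in\R^2$:
\begin{equation}\label{eq:bear}
\dot x=u,\qquad y=\frac{\ell-x}{|\ell-x|}.
\end{equation}
Let $x$ move at constant nonzero speed on the circle of centre $\ell$ and radius $r_0$. The output function is smoothed inside $B(\ell,r_0/8)$. As noted in \cite{FS}, assumption (iv) of Theorem \ref{th:FS} fails for this system.

\begin{proposition}\label{prop:bear}
For System \eqref{eq:bear} and any $T>0$, there exist $R,\nu,\Gamma>0$ with the following property. If $t\ge T$, $|\int_0^{t-T}w\,\dd s|\le r_0/2$ and $\|v\|_1+[w]_t<\nu$, then there is a unique local solution $\xi_t^*$ in $\cB(\tilde x(t-T),R)$, and
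\[
|\xi_t^*-\tilde x(t-T)|\le\Gamma(\|v\|_1+[w]_t).
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:ex}.
\end{proof}

\section*{Conclusion}

For $C^1$ systems with bounded Jacobians near the reference and weakly regularly persistent inputs, uniform local well-posedness of MHE in $L^p$ is equivalent to the tangency condition $(\mathrm T_q)$. This criterion covers singular Gramians and shows that their rank must be constant along the nominal trajectory. For Lipschitz Jacobians, it also gives necessary and sufficient conditions for the stability property of \cite{FS}. All the results are local and concern a fixed horizon, with the initial state of the window as the only decision variable. Arrival costs, state constraints and the estimation of the process noise are not treated.

\appendix

\section{Proof of Lemma \ref{lem:gron}}\label{app:gron}

Write $x_\xi(s)=\phi_f(s;t-T,\xi,u)$. Under the assumption of (ii), and as long as $|\tilde x-x_c|\le\rho$,
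\[
|\tilde x(s)-x_c(s)|\le|\tilde x(t-T)-c|+[w]_t+M\int_{t-T}^s|\tilde x-x_c|\,\dd\sigma.
\]
Gronwall's lemma gives $|\tilde x(s)-x_c(s)|\le e^{MT}R_0=\rho/2$. By continuity, this bound holds on all of $I_t$. The same argument applies to $x_\xi$ for $\xi\in\cB(c,R_0)$.

At time $s$, all these trajectories lie in a ball on which $f$ and $h$ are $M$-Lipschitz. A second use of Gronwall's lemma gives
\[
|x_\zeta(s)-x_\xi(s)|\le e^{MT}|\zeta-\xi|,\qquad|\tilde x(s)-x_{\tilde x(t-T)}(s)|\le e^{MT}[w]_t.
\]
Since $\|\cdot\|_p\le\max(1,T)\|\cdot\|_\infty$, statements (i) and (ii) follow.

For (iii), set $A_\xi=\dd_xf(x_\xi,u)$ and $\Phi_\xi=\dd_\xi x_\xi$, so that $\|\Phi_\xi\|\le e^{MT}$. The matrix $D=\Phi_\zeta-\Phi_\xi$ vanishes at $t-T$ and solves $\dot D=A_\zeta D+(A_\zeta-A_\xi)\Phi_\xi$. Hence $\|D\|\le TMe^{3MT}|\zeta-\xi|$. The claim follows from $\dd F_t(\xi)e=\dd_xh(x_\xi,u)\Phi_\xi e$. \qed

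\section{Proof of Theorem \ref{th:main}}\label{app:main}

We use Brouwer's fixed point theorem and the basic properties of the Brouwer degree, for which we refer to \cite[Chapter 1]{Dei}. Fix $(t,c)\in\X$ and drop the index $t$. None of the radii, noise levels or constants in the conclusions below depends on $(t,c)$.

Let $0<R\le R_1$ and $B=\cB(c,R)$. After changing $\kappa$ beyond $2R_1$, we may assume that it is unbounded. Define the $\mathcal K$-function
\[
\omega(a)=\kappa^{-1}(4LRa).
\]
For $\xi,\zeta\in B$ and $d=F(\zeta)-F(\xi)$, persistence, H\"older's inequality and Lemma \ref{lem:gron} give
\begin{equation}\label{eq:chain}
\kappa(|\zeta-\xi|)\le\|d\|_2^2\le\|d\|_p\|d\|_q\le L|\zeta-\xi|\,\|d\|_q\le2LR\|d\|_q.
\end{equation}
Expanding the cost gives
\begin{equation}\label{eq:id}
J_y(\zeta)-J_y(\xi)=\|d\|_2^2-2\langle y-F(\xi),d\rangle.
\end{equation}
Since $\|d\|_q\le2LR$, it follows that
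\begin{equation}\label{eq:loc}
J_y(\zeta)\le J_y(\xi)\quad\Longrightarrow\quad|\zeta-\xi|\le\omega(\|y-F(\xi)\|_p).
\end{equation}

\subsection*{Proof that (a) implies (b)}

Choose $R\le R_1$ so that \eqref{eq:T} holds on $B$ and
\begin{equation}\label{eq:R}
4(n+1)KLR\le1.
\end{equation}
Set $a_0=\kappa(R/2)/(8LR)$. The first lemma approximates every small linearised output by a true output difference. Its constants do not depend on the conditioning of the Gramian.

\begin{lemma}\label{lem:cover}
Let $\xi\in\cB(c,R/2)$ be regular, and let $z\in E(\xi)$ with $a=\|z\|_q\le a_0$. There exists $\zeta\in B$ such that $d=F(\zeta)-F(\xi)$ satisfies
\[
\|d\|_q\le2a,\qquad\|d-z\|_q\le(n+1)K\|d\|_2^2,\qquad|\zeta-\xi|\le\omega(a),\qquad\|d\|_2^2\le2La\,\omega(a).
\]
\end{lemma}
\begin{proof}
By Auerbach's lemma, $(E(\xi),\|\cdot\|_q)$ has a basis of unit vectors whose coordinate functionals have norm $1$. Extending these functionals by the Hahn--Banach theorem gives a projection $P:L^q\to E(\xi)$ of norm at most $n$. For any $\zeta\in B$ and $d=F(\zeta)-F(\xi)$, inequalities \eqref{eq:T}, \eqref{eq:chain} and \eqref{eq:R} give
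\begin{equation}\label{eq:cone}
\|d-Pd\|_q\le(n+1)\dist_q(d,E(\xi))\le(n+1)K\|d\|_2^2\le\tfrac12\|d\|_q.
\end{equation}
Hence $\|d\|_q\le2\|Pd\|_q$.

Consider the $C^1$ map $Q(\zeta)=P(F(\zeta)-F(\xi))$ from $B$ to the $n$-dimensional space $E(\xi)$. By \eqref{eq:chain},
\begin{equation}\label{eq:Q}
\kappa(|\zeta-\xi|)\le4LR\,\|Q(\zeta)\|_q.
\end{equation}
Thus $\xi$ is the only zero of $Q$. The differential $\dd Q(\xi)=\dd F(\xi)$ is an isomorphism onto $E(\xi)$, so $Q$ has degree $\pm1$ at $0$. On $\partial B$ one has $|\zeta-\xi|\ge R/2$, and hence $\|Q(\zeta)\|_q\ge2a_0$. The segment from $0$ to $z$ therefore misses $Q(\partial B)$, and the degree at $z$ is also $\pm1$.

Consequently, $Pd=z$ for some $\zeta\in B$. The first two estimates follow from \eqref{eq:cone}, the third from \eqref{eq:Q}, and the fourth from \eqref{eq:chain}.
\end{proof}

The second lemma applies to all local solutions, including singular ones. At such states, the equation $\dd J_y(\xi)=0$ may carry no information.

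\begin{lemma}\label{lem:normal}
Let $y\in L^p$, let $\xi\in B(c,R/2)$ be a local minimiser of $J_y$, and set $v=y-F(\xi)$. Then
\[
|\langle v,F(\zeta)-F(\xi)\rangle|\le K\|v\|_p\,l(\xi,\zeta)\qquad\text{for any }\zeta\in B.
\]
\end{lemma}
\begin{proof}
By Lemma \ref{lem:dense}, there are regular states $\xi_k\in B(c,R/2)$ converging to $\xi$. Set
\[
m_k=\max\{\langle v,z\rangle:z\in E(\xi_k),\ \|z\|_q=1\}\ge0.
\]
We first show that $m_k\to0$. Fix $a\in(0,a_0]$ so small that $\xi$ minimises $J_y$ on $\cB(\xi,2\omega(a))$. Take $z_k\in E(\xi_k)$ with $\|z_k\|_q=a$ and $\langle v,z_k\rangle=am_k$. Let $\zeta_k$ and $d_k=F(\zeta_k)-F(\xi_k)$ be given by Lemma \ref{lem:cover}. For large $k$ one has $|\zeta_k-\xi|\le2\omega(a)$, so \eqref{eq:id} gives
\[
\|d_k\|_2^2-2\langle y-F(\xi_k),d_k\rangle=J_y(\zeta_k)-J_y(\xi_k)\ge J_y(\xi)-J_y(\xi_k).
\]
The right-hand side tends to $0$. Moreover, $y-F(\xi_k)\to v$ in $L^p$ and $\|d_k\|_q\le2a$. Hence $\langle v,d_k\rangle\le\frac12\|d_k\|_2^2+o(1)$, and
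\[
am_k=\langle v,d_k\rangle+\langle v,z_k-d_k\rangle\le\big(\tfrac12+(n+1)K\|v\|_p\big)\,2La\,\omega(a)+o(1).
\]
Dividing by $a$, letting $k\to\infty$ and then letting $a\to0$ proves that $m_k\to0$.

Now fix $\zeta\in B$. By \eqref{eq:T}, there is $z_k'\in E(\xi_k)$ with $\|F(\zeta)-F(\xi_k)-z_k'\|_q\le K\,l(\xi_k,\zeta)$. The norms $\|z_k'\|_q$ are bounded, and
\[
|\langle v,F(\zeta)-F(\xi_k)\rangle|\le m_k\|z_k'\|_q+K\|v\|_p\,l(\xi_k,\zeta).
\]
Letting $k\to\infty$ proves the lemma.
\end{proof}

We conclude with the monotonicity argument used for sets of positive reach \cite{Fed,PRT}. We may assume that $\theta\le1/2$. Choose $r$ and then $\nu$, both positive, such that
\[
r\le R/4,\qquad4KLr\le\theta,\qquad\nu\le Lr,\qquad\omega(\nu)<r.
\]
Let $\|y-F(c)\|_p<\nu$. By \eqref{eq:loc} with $\xi=c$, any minimiser of $J_y$ on the compact set $B$ lies in $B(c,r)$. It is therefore a local solution, which proves existence.

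Let $y'$ satisfy the same bound, and let $\xi,\xi'\in\cB(c,r)$ be any local solutions for $y$ and $y'$. The residuals $v=y-F(\xi)$ and $v'=y'-F(\xi')$ have $L^p$ norm at most $\nu+Lr\le2Lr$. With $d=F(\xi')-F(\xi)$, Lemma \ref{lem:normal} gives
\[
\langle y'-y,d\rangle=\|d\|_2^2+\langle v',d\rangle-\langle v,d\rangle\ge(1-4KLr)\|d\|_2^2\ge(1-\theta)\|d\|_2^2.
\]
This is \eqref{eq:mono}. For $y'=y$ it gives $d=0$, hence $\xi'=\xi$, which proves uniqueness. In general it gives $\kappa(|\xi'-\xi|)\le4LR\|y'-y\|_p$. Thus (b) holds with radius $r$, noise level $\nu$ and $\gamma=\omega$. Finally, \eqref{eq:bounds} follows from \eqref{eq:mono} by the Cauchy--Schwarz inequality and by $\|d\|_\infty\le L\delta$.

\subsection*{Proof that (b) implies (c)}

Take $R\le R_1$ and $\nu$ no larger than the constants in (b), with $\omega(\nu)<R$. By \eqref{eq:loc}, every minimiser of $J_y$ over $B$ is an interior point, and hence a local solution. There is only one such point. This step uses only the uniqueness part of (b).

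\subsection*{Proof that (c) implies (a)}

Let $R$ and $\nu$ be as in (c), and set $\mathcal Y=\{y:\|y-F(c)\|_p<\nu\}$. For $y\in\mathcal Y$, let $\pi(y)$ be the minimiser of $J_y$ over $B$. The map $\pi$ is continuous, because $B$ is compact, $J$ is jointly continuous, and the minimiser is unique. By \eqref{eq:id}, a point $\xi\in B$ equals $\pi(y)$ if and only if
\begin{equation}\label{eq:char}
2\langle y-F(\xi),F(\zeta)-F(\xi)\rangle\le l(\xi,\zeta)\qquad\text{for any }\zeta\in B.
\end{equation}

\emph{Step 1: residuals can be prolonged.} This step adapts Vlasov's fixed point argument for Chebyshev sets; see \cite{Vla}. Let $y\in\mathcal Y$ and $\xi=\pi(y)$. For small $\varepsilon>0$, the map
\[
\zeta\mapsto\pi\big(y+\varepsilon(y-F(\zeta))\big)
\]
is well defined and continuous from $B$ to $B$. It has a fixed point $\hat\xi$ by Brouwer's theorem. By \eqref{eq:char},
\[
2(1+\varepsilon)\langle y-F(\hat\xi),F(\zeta)-F(\hat\xi)\rangle\le l(\hat\xi,\zeta)\qquad\text{for any }\zeta\in B.
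\]
Since $l\ge0$, this remains true without the factor $1+\varepsilon$. Hence $\hat\xi=\pi(y)=\xi$, and so $\pi(y+\varepsilon(y-F(\xi)))=\xi$.

\emph{Step 2: a uniform inequality for residuals.} Let $\xi=\pi(y)$ satisfy $\|F(\xi)-F(c)\|_p<\nu/2$, and set $v=y-F(\xi)$. We claim that
\begin{equation}\label{eq:prox}
\langle v,F(\zeta)-F(\xi)\rangle\le\nu^{-1}\|v\|_p\,l(\xi,\zeta)\qquad\text{for any }\zeta\in B.
\end{equation}
We may assume that $v\ne0$. Let $\Lambda$ be the set of $\lambda\ge0$ such that $2\lambda\langle v,F(\zeta)-F(\xi)\rangle\le l(\xi,\zeta)$ for all $\zeta\in B$. It is a closed interval containing $[0,1]$. Suppose that $\lambda^*=\sup\Lambda$ is at most $\nu/(2\|v\|_p)$. Then $F(\xi)+\lambda^*v$ belongs to $\mathcal Y$, and its image under $\pi$ is $\xi$ by \eqref{eq:char}. Step 1 gives $(1+\varepsilon)\lambda^*\in\Lambda$, a contradiction. Hence $\nu/(2\|v\|_p)\in\Lambda$, which is \eqref{eq:prox}.

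\emph{Step 3: extension to the annihilator of $E(\xi)$.} Set $r=\min(R/2,\nu/(4L))$, and let $\xi\in\cB(c,r)$ be regular. Let $v\in L^p$ satisfy $\langle v,z\rangle=0$ for all $z\in E(\xi)$. For small $\tau>0$, set
\[
y_\tau=F(\xi)+\tau v,\qquad\xi_\tau=\pi(y_\tau),\qquad d_\tau=F(\xi_\tau)-F(\xi).
\]
As $\tau\to0$, one has $\xi_\tau\to\pi(F(\xi))=\xi$. Hence $d_\tau=\dd F(\xi)(\xi_\tau-\xi)+o(|\xi_\tau-\xi|)$ in $L^\infty$. Since $\xi$ is regular, there is $\alpha>0$ such that, for small $\tau$,
\[
\alpha|\xi_\tau-\xi|^2\le\|d_\tau\|_2^2\le2\tau\langle v,d_\tau\rangle=\tau\,o(|\xi_\tau-\xi|),
\]
where the second inequality comes from \eqref{eq:id}. Thus $|\xi_\tau-\xi|=o(\tau)$, and
\[
\tau^{-1}(y_\tau-F(\xi_\tau))=v-\tau^{-1}d_\tau\to v\qquad\text{in }L^p.
\]
Step 2 applies to $y_\tau$ for small $\tau$, because $\|F(\xi)-F(c)\|_p\le\nu/4$. Dividing the resulting inequality by $\tau$ and letting $\tau\to0$ shows that \eqref{eq:prox} holds for the present $\xi$ and $v$.

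\emph{Step 4: duality.} For any $d\in L^\infty$,
\[
\dist_q(d,E(\xi))=\sup\{\langle v,d\rangle:\|v\|_p\le1,\ \langle v,z\rangle=0\text{ for all }z\in E(\xi)\}.
\]
The inequality $\ge$ is H\"older's. For $q<\infty$, the reverse inequality follows from the Hahn--Banach theorem and $(L^q)^*=L^p$. For $q=\infty$, restrict $\langle\cdot,d\rangle$ to the annihilator of $E(\xi)$ in $L^1$, and extend it to $L^1$ with the same norm. The extension is represented by some $d'\in L^\infty$. The functional $\langle\cdot,d-d'\rangle$ vanishes on the annihilator, so $d-d'\in E(\xi)$ because $E(\xi)$ is finite dimensional. This proves the reverse inequality.

Together with Step 3, this gives \eqref{eq:T} on $\cB(c,r)$ with $K=1/\nu$. \qed

\section{Proof of Theorem \ref{th:rank}}\label{app:rank}

We first show that linearised outputs cannot concentrate on short time intervals, however small the Gramian is.

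\begin{lemma}\label{lem:ui}
On $\X$, assume Hypothesis \ref{H1}, weak regular persistence and $(\mathrm T_1)$. For any $\varepsilon>0$ there exists $C_\varepsilon>0$ such that, for any $(t,c)\in\X$, any $z\in E_t(c)$ and any $g\in L^\infty(I_t,\R^+)$,
\begin{equation}\label{eq:ui}
\int_{I_t}g|z|\,\dd s\le\big(\varepsilon\|g\|_\infty+C_\varepsilon\|g\|_1\big)\|z\|_1.
\end{equation}
\end{lemma}
\begin{proof}
We use Lemma \ref{lem:cover} with $q=1$. Choose $a\in(0,a_0]$ with $2(n+1)KL\omega(a)\le\varepsilon$. Let $\xi\in\cB(c,R/2)$ be regular, and let $z\in E_t(\xi)$ with $\|z\|_1=a$. The lemma gives an output difference $d$ with $\|d-z\|_1\le\varepsilon a$. Since $\|d\|_\infty\le2LR$,
\[
\int_{I_t}g|z|\,\dd s\le\varepsilon a\|g\|_\infty+2LR\|g\|_1.
\]
By homogeneity, \eqref{eq:ui} holds on $E_t(\xi)$ with $C_\varepsilon=2LR/a$. For $z=\dd F_t(c)e$, apply it to $\dd F_t(\xi_k)e$, where $\xi_k\to c$ are regular states given by Lemma \ref{lem:dense}, and pass to the limit.
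\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rank}]
By Theorem \ref{th:main}, $(\mathrm T_1)$ holds. Set $\tau_0=1/(4C_{1/4})$ and $z(s)=H(s)\Phi(s,0)e$. The restriction of $z$ to $I_t$ is $\dd F_t(x(t-T))\Phi(t-T,0)e$. Apply \eqref{eq:ui} with $\varepsilon=1/4$ and with $g$ the indicator function of $I_t\setminus I_{t'}$, a set of measure at most $\tau_0$. This gives
\[
\int_{I_t\setminus I_{t'}}|z|\,\dd s\le\frac12\int_{I_t}|z|\,\dd s.
\]
At least half of $\int_{I_t}|z|\,\dd s$ therefore comes from $I_t\cap I_{t'}$, which proves \eqref{eq:harnack}.

By iterating \eqref{eq:harnack}, the subspace $V$ of those $e$ for which $z$ vanishes almost everywhere on $I_t$ is independent of $t$. Since $\ker\Gr_t(x(t-T))=\Phi(t-T,0)V$, the rank is constant. In the periodic case, $t\mapsto\Gr_t(x(t-T))$ is continuous and periodic. If it is nonsingular once, it is always nonsingular, and its smallest eigenvalue has a positive minimum.
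\end{proof}

\section{Proof of Proposition \ref{prop:coord}}\label{app:coord}

By Theorem \ref{th:main}, it suffices to show that the stated property is equivalent to $(\mathrm T_2)$. We drop the index $t$.

Assume \eqref{eq:coord}, and let $\xi\in B(c,r)$ and $\chi=\Psi(\xi)$. For any $\zeta\in B(c,r)$,
\[
\dist_2\big(F(\zeta)-F(\xi),\range\dd G(\chi)\big)\le C|\Psi(\zeta)-\chi|^2\le C\,l(\xi,\zeta).
\]
Taking $\zeta=\xi+\tau e$, dividing by $\tau$ and letting $\tau\to0$ shows that $E(\xi)\subset\range\dd G(\chi)$. If $\xi$ is regular, these spaces are equal by dimension. Hence $(\mathrm T_2)$ holds on $\cB(c,r/2)$.

For the converse, we show that the spaces $E(\xi)$ vary in a Lipschitz way and then project onto one of them. This follows the scheme used for Euclidean sets of positive reach in \cite[Section 5]{Lyt2}. Take $R$ and $a_0$ as in Lemma \ref{lem:cover} with $q=2$, and set $K'=(8n+28)K$. Choose $r\le R/2$ with $2Lr\le a_0$ and $K'Lr\le1/4$. For regular $\xi$, let $P_\xi$ be the orthogonal projector of $L^2$ onto $E(\xi)$.

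Let $\xi\ne\xi'$ be regular states in $B(c,r)$, and set $a=\|F(\xi)-F(\xi')\|_2\in(0,a_0]$. For $z\in E(\xi)$ of norm $a$, take $\zeta$ and $d$ from Lemma \ref{lem:cover}, and write
\[
z=(z-d)+\big(F(\zeta)-F(\xi')\big)-\big(F(\xi)-F(\xi')\big).
\]
The three terms have norms at most $4(n+1)Ka^2$, $3a$ and $a$. Applying \eqref{eq:T} at $\xi'$ to the last two gives $\dist_2(z,E(\xi'))\le(4n+14)Ka^2$. Thus $\|(I-P_{\xi'})P_\xi\|\le K'a/2$, and the same holds with $\xi$ and $\xi'$ exchanged. In the identity
\[
P_\xi-P_{\xi'}=(I-P_{\xi'})P_\xi-P_{\xi'}(I-P_\xi),
\]
the last term is the adjoint of $(I-P_\xi)P_{\xi'}$. Therefore $\|P_\xi-P_{\xi'}\|\le K'a\le K'L|\xi-\xi'|$.

By Lemma \ref{lem:dense}, $\xi\mapsto P_\xi$ extends to a $K'L$-Lipschitz map on $B(c,r)$ whose values are orthogonal projectors of rank $n$. Set $P=P_c$. For any $\xi,\zeta\in B(c,r)$ and $d=F(\zeta)-F(\xi)$, continuity gives
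\[
\|(I-P_\xi)d\|_2\le K\|d\|_2^2\le\tfrac14\|d\|_2,\qquad\|P-P_\xi\|\le\tfrac14.
\]
Hence $\frac12\|d\|_2\le\|Pd\|_2\le\|d\|_2$. Identify $\range P$ with $\R^n$ through an orthonormal basis $b_1,\dots,b_n$, and set $\Psi=PF$. This map is continuous and injective. By invariance of domain, it is a homeomorphism onto an open set. The first inequality in \eqref{eq:coord} holds because $\|Pd\|_2\le\|d\|_2$.

Since $\|P-P_\xi\|\le1/4$, the restriction of $P$ to $\range P_\xi$ is an isomorphism onto $\range P$, and its inverse $S_\xi$ has norm at most $2$. Then
\[
\|d-S_\xi Pd\|_2=\|(I-S_\xi P)(I-P_\xi)d\|_2\le3K\|d\|_2^2\le12K\|Pd\|_2^2.
\]
Thus $G$ is differentiable with $\dd G(\Psi(\xi))=S_\xi$, and the second inequality holds with $C=12K$. Finally, $\|S_\xi e\|_2\ge\|PS_\xi e\|_2=|e|$, which is the bound on the Gramian. \qed

\section{Proof of Theorem \ref{th:linear}}\label{app:linear}

Write $\Delta=\tilde x-x$, and let $\|w\|$ be the norm of $w$ in $L^\infty(\R^+)$.

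\emph{Sufficiency.} Set $D=C/\lambda$, and let $w\ne0$ satisfy $2D\|w\|\le\rho$ and $2MD^2\|w\|<1$. While $|\Delta|\le\rho$, Hypothesis \ref{H2} gives $|\dot\Delta-A\Delta|\le\|w\|+\frac M2|\Delta|^2$. If $|\Delta|\le2D\|w\|$ on $[0,s]$, variation of constants gives
\[
|\Delta(s)|\le D\big(\|w\|+2MD^2\|w\|^2\big)<2D\|w\|.
\]
Since $\Delta(0)=0$, continuity shows that $|\Delta|\le2D\|w\|$ on $\R^+$. This also holds for $w=0$. As $\|v\|_1$ and $[w]_t$ are at most $T\|\eta\|$, Corollary \ref{cor:lin} yields (S).

\emph{Necessity of \eqref{eq:gram}.} Assume (S) and take $w=0$. As in the proof that (b) implies (c), uniqueness of local solutions gives statement (c) of Theorem \ref{th:main} for $p=\infty$. Hence $(\mathrm T_1)$ holds and Lemma \ref{lem:ui} applies.

Fix $t$ and set $c=x(t-T)$. Let $\mu_t$ be the smallest eigenvalue of $\Gr_t(c)$, let $e$ be an associated unit eigenvector, and set $z=\dd F_t(c)e$. Then $\|z\|_2^2=\mu_t$ and $\|z\|_\infty\le L$. For small $\tau>0$, the noise $v=F_t(c+\tau e)-F_t(c)$ has the local solution $c+\tau e$, so $\tau\le\Gamma\|v\|_\infty$. In the limit, $1\le\Gamma\|z\|_\infty$. Hence $\mu_t>0$.

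Next, let $v=z/|z|$ where $z\ne0$, and $v=0$ elsewhere. Let $\xi_\tau$ be the local solution for the noise $\tau v$. It satisfies $|\xi_\tau-c|\le\Gamma\tau$ and the first-order condition
\[
\langle\dd F_t(\xi_\tau)e,\;F_t(\xi_\tau)-F_t(c)-\tau v\rangle=0.
\]
Along a sequence $\tau\to0$, the vectors $(\xi_\tau-c)/\tau$ converge to some $b$ with $|b|\le\Gamma$. Dividing by $\tau$ and passing to the limit gives
\[
\|z\|_1=e^\top\Gr_t(c)b=\mu_te^\top b\le\Gamma\mu_t.
\]
Now apply \eqref{eq:ui} with $g=|z|$ and $\varepsilon=1/(2\Gamma L)$:
\[
\mu_t\le\Big(\frac1{2\Gamma}+C_\varepsilon\|z\|_1\Big)\|z\|_1\le\Big(\frac12+C_\varepsilon\Gamma^2\mu_t\Big)\mu_t.
\]
Therefore $\mu_t\ge1/(2C_\varepsilon\Gamma^2)$ for every $t$.

\emph{Necessity of \eqref{eq:ues}.} Set $r=\min(R,R_0/2)$ and $\Gamma'=\Gamma(1+LT)$. Let $w$ satisfy
\[
T\|w\|\le R_0/2,\qquad(1+LT)\|w\|<\nu,\qquad\Gamma'\|w\|<r.
\]
Suppose that $|\Delta(s)|\le r$, and set $t=s+T$. Define $v=F_t(\tilde x(s))-h(\tilde x,u)$ on $I_t$, and $v=0$ elsewhere. Lemma \ref{lem:gron}(ii) gives $\|v\|_\infty\le LT\|w\|$. The data on $I_t$ are $F_t(\tilde x(s))$, so $\tilde x(s)$ is the local solution. Property (S) then gives $|\Delta(s)|\le\Gamma'\|w\|<r$. Since $\Delta(0)=0$, this bound holds for every $s\ge0$ by continuity.

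For an arbitrary bounded $w$, apply this bound to $\tau w$ and differentiate at $\tau=0$. One obtains
\begin{equation}\label{eq:bibo}
\Big|\int_0^s\Phi(s,\sigma)w(\sigma)\,\dd\sigma\Big|\le\Gamma'\|w\|\qquad\text{for any }s\ge0.
\end{equation}
The rest is a classical argument going back to Perron \cite{Per}. Fix $s_0\ge0$ and a unit vector $e$. For $s\ge s_0$, set
\[
g(s)=|\Phi(s,s_0)e|,\qquad W(s)=\int_{s_0}^s\frac{\dd\sigma}{g(\sigma)},\qquad w(s)=\frac{\Phi(s,s_0)e}{g(s)},
\]
and let $w=0$ before $s_0$. Then \eqref{eq:bibo} reads $gW\le\Gamma'$, that is, $\dot W\ge W/\Gamma'$. On $[s_0,s_0+1]$ one has $g\le e^M$, so $W(s_0+1)\ge e^{-M}$. For $s\ge s_0+1$ it follows that
\[
g(s)\le\Gamma'/W(s)\le\Gamma'e^Me^{-(s-s_0-1)/\Gamma'}.
\]
These bounds are independent of $s_0$ and $e$, which proves \eqref{eq:ues}. \qed

\section{Proofs of Propositions \ref{prop:power}, \ref{prop:exp} and \ref{prop:bear}}\label{app:ex}

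\begin{proof}[Proof of Proposition \ref{prop:power}]
Hypothesis \ref{H1} holds because $x$ and $u$ are bounded. For $s\in I_t$, set
\[
\sigma=s-t+T,\qquad b_t(s)=\int_0^\sigma u(t-T+\tau)e^{-(k-1)\tau}\,\dd\tau.
\]
The functions $b_t$ are uniformly bounded. Solving the Bernoulli equation \eqref{eq:power} gives, for small $\xi$,
\[
F_t(\xi)=e^{-m\sigma}\xi^m\psi(b_t\xi^{k-1}),\qquad\psi(a)=(1-(k-1)a)^{-m/(k-1)}=1+ma+O(a^2).
\]
In particular, $\Gr_t(0)=0$. Put $\chi=\xi^m$ and $G_t(\chi)=F_t(\xi)$. Then $G_t$ is $C^1$ near $0$, with
\[
G_t'(\chi)=e^{-m\sigma}\Big(\psi(a)+\frac{k-1}{m}\,a\,\psi'(a)\Big),\qquad a=b_t\xi^{k-1}.
\]
Uniformly in $t$ and $s$, it follows that $G_t'(\chi)=e^{-m\sigma}(1+O(|\xi|^{k-1}))$, and that $G_t''(\chi)=O(|\xi|^{k-1-m})$ for $\chi\ne0$. On a fixed neighbourhood of $0$, one therefore has
\begin{equation}\label{eq:low}
l_t(\xi,\zeta)\ge\alpha|\zeta^m-\xi^m|^2\ge\alpha\,4^{1-m}|\zeta-\xi|^{2m}
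\end{equation}
for some $\alpha>0$. This proves persistence. On this neighbourhood the regular states are the $\xi\ne0$, and for them $E_t(\xi)=\R\,G_t'(\xi^m)$.

If $k>m$, then $G_t'$ is Lipschitz, uniformly in $t$ and $s$. By Taylor's formula, the left-hand side of \eqref{eq:T} is $O(|\zeta^m-\xi^m|^2)$. With \eqref{eq:low}, this gives $(\mathrm T_q)$ for every $q$.

If $k\le m$, choose $t$ such that $b_t$ is not identically zero. Since $b_t$ is continuous and vanishes at $t-T$, it is not constant. Hence $D=\dist_1(b_te^{-m\sigma},\R e^{-m\sigma})$ is positive. If $(\mathrm T_1)$ held, letting $\xi\to0$ in \eqref{eq:T} would give
\[
\dist_1(F_t(\zeta),\R e^{-m\sigma})\le K\,l_t(0,\zeta)=O(|\zeta|^{2m}).
\]
The left-hand side equals $mD|\zeta|^{m+k-1}(1+o(1))$ as $\zeta\to0$, and $m+k-1<2m$. Thus $(\mathrm T_1)$ fails, and so does every $(\mathrm T_q)$. In both cases, Theorem \ref{th:main} gives the conclusion.
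\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exp}]
(i) The second output is smooth away from $(x,u)=(0,0)$ and positively homogeneous of degree $3\beta>3$, so it is $C^3$. With $\chi=\xi^3$,
\[
F_t(\xi)=G(\chi)=(\chi,g(\chi,\cdot)),\qquad g(\chi,s)=(\chi^2+\sin^2s)^{\beta/2}.
\]
The first component gives $l_t(\xi,\zeta)\ge\pi|\zeta^3-\xi^3|^2$, so $u$ is weakly regularly persistent. The regular states are the $\xi\ne0$, and for them $E_t(\xi)=\R\,G'(\chi)$. Direct differentiation gives
\[
|\partial_\chi g|\le\beta|\chi|^{\beta-1},\qquad0\le\partial_\chi^2g\le\beta|\sin s|^{\beta-2}.
\]
If $|\sin|^{\beta-2}\in L^q(0,\pi)$, Taylor's formula gives $(\mathrm T_q)$.

Conversely, assume $(\mathrm T_q)$. As $\xi\to0$, $G'(\xi^3)$ tends uniformly to $(1,0)$. Since $G$ is Lipschitz near $0$, passing to the limit in \eqref{eq:T} gives $\|g(\chi,\cdot)-g(0,\cdot)\|_q=O(\chi^2)$. As $\chi\to0$, the quotient $\chi^{-2}(g(\chi,s)-g(0,s))$ tends to $\frac\beta2|\sin s|^{\beta-2}$ for almost every $s$. This limit therefore belongs to $L^q$, by Fatou's lemma if $q<\infty$ and directly if $q=\infty$.

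Hence $(\mathrm T_q)$ holds exactly when $q(2-\beta)<1$, that is, when $p>1/(\beta-1)$. Theorem \ref{th:main} gives the conclusion.

(ii) With $\sigma=s-t+T$, one has $F_t(\xi)=(e^{-\sigma}\xi,e^{-\beta\sigma}|\xi|^\beta)$. Hypothesis \ref{H1} and \eqref{eq:ues} are immediate, and the first component gives persistence and \eqref{eq:gram}. At the regular state $\xi=0$, the left-hand side of \eqref{eq:T} is a positive multiple of $|\zeta|^\beta$, whereas $l_t(0,\zeta)=O(\zeta^2)$. Every $(\mathrm T_q)$ therefore fails. By Theorem \ref{th:main}, so do statements (b) and (c), for every $p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bear}]
Take $\X=\{(t,x(t-T)+b):t\ge T,\ |b|\le r_0/2\}$. The trajectory started from $x(t-T)+b$ is $x(s)+b$, which stays at distance at least $r_0/2$ from $\ell$. Hence Hypothesis \ref{H2} holds with $\rho=r_0/4$.

The linearised flow is the identity, and $\ker\dd_xh(\xi)=\R(\xi-\ell)$ along these trajectories. If the Gramian had a null vector $e\ne0$, the circular arc $\{x(s)+b:s\in I_t\}$ would lie in the line $\ell+\R e$, which is impossible. The Gramian is thus positive definite. It is continuous in $(t,b)$ and periodic in $t$, so \eqref{eq:gram} holds by compactness.

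Finally, $\tilde x(t-T)=x(t-T)+\int_0^{t-T}w\,\dd s$, so $(t,\tilde x(t-T))\in\X$. Corollary \ref{cor:lin} with $c=\tilde x(t-T)$ gives the result.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABB} A. Alessandri, M. Baglietto and G. Battistelli, \emph{Moving-horizon state estimation for nonlinear discrete-time systems: new stability results and approximation schemes}, Automatica, 44 (2008), pp.~1753--1765.

\bibitem{Bar} J. Baranowski, \emph{Singular sampling in nonlinear observability: higher-order minimax laws and timing crossovers}, arXiv:2610.15906, 2026.

\bibitem{Cha} G. Chavent, \emph{Nonlinear Least Squares for Inverse Problems}, Springer, 2009.

\bibitem{CSW} F. H. Clarke, R. J. Stern and P. R. Wolenski, \emph{Proximal smoothness and the lower-$C^2$ property}, J. Convex Anal., 2 (1995), pp.~117--144.

\bibitem{Dei} K. Deimling, \emph{Nonlinear Functional Analysis}, Springer, 1985.

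\bibitem{Fed} H. Federer, \emph{Curvature measures}, Trans. Amer. Math. Soc., 93 (1959), pp.~418--491.

\bibitem{FS} E. Flayac and I. Shames, \emph{Non-uniform observability for Moving Horizon Estimation and stability with respect to additive perturbation}, arXiv:2104.12328, 2021.

\bibitem{FS2} E. Flayac and I. Shames, \emph{Joint weakly regularly persistent nonlinear observability for landmark-based SLAM with nonlinear relative measurements}, in Proc. 63rd IEEE Conference on Decision and Control, 2024, pp.~2898--2903.

\bibitem{KM} S. Kn\"ufer and M. A. M\"uller, \emph{Nonlinear full information and moving horizon estimation: robust global asymptotic stability}, arXiv:2105.02764, 2021.

\bibitem{Lyt1} A. Lytchak, \emph{Almost convex subsets}, Geom. Dedicata, 115 (2005), pp.~201--218.

\bibitem{Lyt2} A. Lytchak, \emph{A note on subsets of positive reach}, arXiv:2302.05157, 2023.

\bibitem{Per} O. Perron, \emph{Die Stabilit\"atsfrage bei Differentialgleichungen}, Math. Z., 32 (1930), pp.~703--728.

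\bibitem{PRT} R. A. Poliquin, R. T. Rockafellar and L. Thibault, \emph{Local differentiability of distance functions}, Trans. Amer. Math. Soc., 352 (2000), pp.~5231--5249.

\bibitem{RRM} C. V. Rao, J. B. Rawlings and D. Q. Mayne, \emph{Constrained state estimation for nonlinear discrete-time systems: stability and moving horizon approximations}, IEEE Trans. Automat. Control, 48 (2003), pp.~246--258.

\bibitem{SM1} J. D. Schiller and M. A. M\"uller, \emph{Robust stability of moving horizon estimation for continuous-time systems}, arXiv:2305.06614, 2023.

\bibitem{SM2} J. D. Schiller and M. A. M\"uller, \emph{Nonlinear moving horizon estimation for robust state and parameter estimation -- extended version}, arXiv:2312.13175, 2023.

\bibitem{Vla} L. P. Vlasov, \emph{Approximative properties of sets in normed linear spaces}, Russian Math. Surveys, 28, no.~6 (1973), pp.~1--66.

\bibitem{WH} S. Wang and W. Hao, \emph{Parameter identifiability beyond the Fisher information approximation in data-driven modeling}, arXiv:2602.20495, 2026.

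\bibitem{WVD} A. Wynn, M. Vukov and M. Diehl, \emph{Convergence guarantees for moving horizon estimation based on the real-time iteration scheme}, IEEE Trans. Automat. Control, 59 (2014), pp.~2215--2221.

\end{thebibliography}
\end{document}
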